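# ON IMAGE COMPLETION WITH SEPARABLE DICTIONARY ENSEMBLES: THE WORST-CASE NUMBER OF PIXELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many pixels are needed to complete a sparse patch when each dictionary of an ensemble is incoherent with the pixels, but nothing is assumed about how the dictionaries relate to one another. For separable orthonormal dictionaries of fixed order $d$, side length $b$ and bounded coherence, we determine the worst case up to logarithmic factors. At sparsity $\tau\le b$ it is $\tau b$ for images and $\max\{\tau b,\tau^3\}$ for every $d\ge3$. A piecewise power law covers larger $\tau$. One random mask of this size serves all sparse patches. When $b\ge 8$ is a power of two, Padé approximants of the exponential give two dictionaries for which no mask does better, up to a constant.

*Index Terms*— image completion, dictionary ensembles, Kronecker products, uncertainty principles, uniqueness conditions

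## 1. INTRODUCTION

In nonlocal image completion, each patch is sparse in some unknown member of an ensemble of dictionaries. Miandji and Unger [1] bound the probability of unique recovery from random pixels using a coherence $\alpha$ of the *joint* span of atoms from two dictionaries. They evaluate this bound by simulation. One of their examples is the separable ensemble of [2], whose weaker performance they attribute to coherence among its members. Separable ensembles of higher order are also used for light fields [3].

This raises a question: if every dictionary is good on its own, how much harm can the dictionaries do to each other?

Without structure, the harm is total. Take a basis whose atoms are spread over all pixels, and rotate it slightly so that an atom $u$ becomes a multiple of $u+\varepsilon e$, where $e$ is a single spike. Then $u$ and $u+\varepsilon e$ are both 1-sparse, and only one pixel distinguishes them.

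We show that separability alone limits the harm, and we find the limit. Theorem 1 is an uncertainty principle for the difference of two patches that are sparse in different dictionaries. Theorems 2 and 3 give the corresponding sampling bounds for one patch and for all patches. Theorem 4 shows that these are sharp, the last up to logarithms, when the side length is a power of two.

**Notations** - A patch is a real array indexed by $[b]^d$, where $[b]=\{1,\dots,b\}$, $b,d\ge2$ and $n=b^d$. The $d$ coordinates are called *modes*. A *fiber* is obtained by fixing all coordinates but one. To *contract* a mode with a vector is to replace each fiber along that mode by its inner product with the vector. The fraction of nonzero entries of $X$ is $\operatorname{dens}(X)$. Constants $C$ depend only on $d$ and on the parameter $\mu$ below, and may change from line to line.

## 2. PROBLEM DEFINITION

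A signal is *$\tau$-sparse* in a dictionary if it is a combination of at most $\tau$ columns, or atoms.

**Definition 1.** *A real orthogonal $N\times N$ matrix is $\nu$-flat if its squared entries are at most $\nu/N$. A $\mu$-separable dictionary is a product $U_1\otimes\cdots\otimes U_d$ of $\mu$-flat $b\times b$ matrices.*

For example, the $d$-dimensional DCT is 2-separable. Throughout, $\Psi$ is an ensemble of $K$ dictionaries, all $\mu$-separable. We observe a patch on a *mask* $\Lambda\subset[b]^d$. As in [1], the *spike ensemble* is a uniformly random mask of $m$ pixels.

**Definition 2** ([4, 1]). *A mask $\Lambda$ is $\tau$-rank preserving of $\Psi$ if keeping only the rows in $\Lambda$ preserves the rank of $[A_{.,I},B_{.,J}]$, for all $A,B\in\Psi$ and all column sets $I,J$ of size $\tau$.*

Equivalently, no nonzero difference $p-q$ vanishes on $\Lambda$, where $p$ and $q$ are each $\tau$-sparse in some member of $\Psi$.

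Our answer is expressed by one quantity. Assume $1\le\tau\le b^{\lfloor d/2\rfloor}$, and let $k$ be the smallest positive integer with $\tau\le b^k$, so that $2k\le d$. Put

$$
\Gamma=\begin{cases}\tau b^k, & d=2k,\\[2pt] \max\{\tau b^k,\ \tau^{2+1/k}\}, & d>2k.\end{cases}\tag{1}
$$

The restriction on $\tau$ loses nothing, since $\Gamma$ reaches $n$ at $\tau=b^{\lfloor d/2\rfloor}$.

## 3. UNIQUENESS

We first recall what is known for a single $\nu$-flat $N\times N$ matrix $W$. If $f\ne0$ is $s$-sparse in $W$, then $\|f\|_\infty^2\le(\nu s/N)\|f\|_2^2$ by Cauchy–Schwarz. This gives the uncertainty principle of [5, 6]:

$$
\operatorname{dens}(f)\ge \frac1{\nu s}.\tag{2}
$$

We also use the following consequence of the restricted isometry property [7, Theorem 2.3]. There is an absolute constant $C_0$ such that, if $T$ consists of at least $C_0\nu s(\log^3(2\nu N)+\log(1/\eta))$ independent uniform draws from $[N]$, then with probability at least $1-\eta$,

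$$
\|f\|_2\le\sqrt{2N}\,\max_{y\in T}|f(y)|\quad\text{for all } f \text{ that are } s\text{-sparse in } W.\tag{3}
$$

Known results for several dictionaries use information about their relative position. The uncertainty relations in [8, 9] need small mutual coherence, and applying [7] to $[A,B]$ needs a lower Riesz bound. The Chernoff argument of [1] needs $\alpha$ and treats one pair of supports at a time. Definition 1 gives no control of mutual coherence or conditioning.

We replace such assumptions by a combinatorial lemma. For $\Omega\subset[b]^d$, let the *width* $w(\Omega)$ be the largest number of values taken on $\Omega$ by a single coordinate. If $\pi$ assigns values to some coordinates, let $\Omega[\pi]$ consist of the elements of $\Omega$ that agree with $\pi$. Put $\lambda=\lceil\log_2b\rceil$ and $R=\lambda^d$.

**Lemma 1.** *Let $I\subset[b]^d$ have at most $\sigma$ elements, where $\sigma\ge1$, and let $\emptyset\ne\Omega_0\subseteq\dots\subseteq\Omega_R\subseteq[b]^d$. There are a level $\ell<R$ and assignments $\pi_0=\emptyset,\pi_1,\dots,\pi_j$, each extending the previous one by one coordinate, such that*

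1. *$\Omega_\ell[\pi_j]\neq\emptyset$;*
2. *$I[\pi_j]=\emptyset$ or $j=d$;*
3. *$\prod_{r=0}^{j-1}w(\Omega_{\ell+1}[\pi_r])\le2^{d+1}\max\{b^k,\sigma^{1+1/k}\}$.*

*Proof.* At step $r$ we hold an interval of levels $[x,y]$ with $y-x=\lambda^{d-r}$ and $\Omega_x[\pi_r]\ne\emptyset$. We start with $[0,R]$. If $I[\pi_r]=\emptyset$ or $r=d$, we stop and set $j=r$ and $\ell=x$. This gives properties 1 and 2.

Otherwise, cut $[x,y]$ into $\lambda$ intervals of equal length, with consecutive ones sharing an endpoint. The width of $\Omega_i[\pi_r]$ is nondecreasing in $i\in[x,y]$ and lies between $1$ and $2^\lambda$. Hence it at most doubles across one of these intervals, say $[x',y']$.

Put $s_r=w(\Omega_{x'}[\pi_r])$, and choose an unassigned coordinate that takes $s_r$ values on $\Omega_{x'}[\pi_r]$. Assign to it whichever of these values occurs least often in $I[\pi_r]$. Then $\Omega_{x'}[\pi_{r+1}]\ne\emptyset$ and

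$$
|I[\pi_{r+1}]|\le |I[\pi_r]|/s_r.\tag{4}
$$

Continue with the interval $[x',y']$.

If $j\le k$, the product in property 3 is at most $b^k$. Suppose $j>k$. The intervals are nested, so for every $r<j$,

$$
w(\Omega_{\ell+1}[\pi_r])\le2s_r\qquad\text{and}\qquad s_{j-1}\le2s_r .
$$

Since $I[\pi_{j-1}]\neq\emptyset$, (4) gives $s_0\cdots s_{j-2}\le\sigma$. Therefore $s_{j-1}\le2\sigma^{1/(j-1)}\le2\sigma^{1/k}$, and the product is at most $2^{j+1}\sigma^{1+1/k}$. ∎

**Theorem 1.** *Let $p\ne q$ be $\tau$-sparse in $\mu$-separable dictionaries $A$ and $B$, respectively. Then*

$$
\operatorname{dens}(p-q)\ge\frac{1}{2^{d+1}\mu^d\,\Gamma}.\tag{5}
$$

*Proof.* Write $A=\bigotimes U_a$, $B=\bigotimes V_a$ and $\Delta=p-q$.

If $d=2k$, consider the hybrid dictionary

$$
W=U_1\otimes\cdots\otimes U_k\otimes V_{k+1}\otimes\cdots\otimes V_d.\tag{6}
$$

It is $\mu^d$-flat, and every atom of $A$ or $B$ is $b^k$-sparse in it. Thus $\Delta$ is $2\Gamma$-sparse in $W$, and (2) applies.

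Now let $d>2k$. Let $I$ and $\Omega$ be the supports of the coefficients of $p$ and $\Delta$ in $A$. Apply Lemma 1 with $\sigma=\tau$ and every $\Omega_i=\Omega$. Each value assigned to a mode $a$ names a column of $U_a$. Let $\Delta_r$ be the contraction of $\Delta$ with the columns named by $\pi_r$. Its nonzero coefficients in the remaining factors of $A$ are indexed by $\Omega[\pi_r]$.

Put $w_r=w(\Omega[\pi_r])$. Each fiber of $\Delta_r$ along the next contracted mode $a$ is $w_r$-sparse in $U_a$. By (2), it is zero or has density at least $1/(\mu w_r)$. Only nonzero fibers give nonzero entries of $\Delta_{r+1}$, so

$$
\operatorname{dens}(\Delta_{r+1})\le\mu w_r\operatorname{dens}(\Delta_r).
$$

By property 1, $\Delta_j\ne0$. If $j<d$, property 2 says that the contraction annihilates $p$. Then $\Delta_j$ is a contraction of $-q$, so it is $\tau$-sparse in the product of the remaining factors of $B$. By (2), $\operatorname{dens}(\Delta_j)\ge1/(\mu^{d-j}\tau)$. This also holds when $j=d$, because $\Delta_j$ is then a nonzero scalar.

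Combining the inequalities gives $\operatorname{dens}(\Delta)\ge1/(\mu^d\tau\prod_r w_r)$. Property 3 finishes the proof. ∎

In the next results we draw $m$ pixels independently. This suffices: the distinct draws can be completed at random to a spike ensemble of size $m$, and extra pixels never destroy uniqueness. If a bound exceeds $n$, all pixels are to be observed. We take $0<\delta<1$.

**Theorem 2.** *Fix a patch $p$ that is $\tau$-sparse in a member of $\Psi$. If $m\ge C\,\Gamma\log(2K/\delta)$, then with probability at least $1-\delta$, no other such patch agrees with $p$ on the spike ensemble.*

*Proof.* Split the draws into two halves. Apply (3) to the first half and each dictionary, with $s=2\tau$ and $\eta=\delta/(2K)$. There are enough draws because $\tau\log^3(2\mu^dn)\le C\tau b\le C\Gamma$. With probability at least $1-\delta/2$, each dictionary then has at most one $\tau$-sparse patch that agrees with $p$ on the first half.

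These at most $K$ candidates are independent of the second half. By Theorem 1, each candidate other than $p$ survives the second half with probability at most $e^{-m/(C\Gamma)}$. A union bound completes the proof. ∎

Rank preservation asks for one mask that serves all patches. A union bound over supports would cost an extra factor of $\tau$. To avoid it, we first construct a small mask from product sets, and then pass from that mask to the spike ensemble.

**Lemma 2.** *Let $d>2k$, and let $A,B$ be $\mu$-separable. Put $L=C\Gamma\log^{4d+3}n$ and $\kappa=(8n^2)^{R+1}$. There is a random mask $M$, containing each pixel with probability at most $L/n$, such that with probability at least $3/4$,*

$$
\|\Delta\|_2\le\kappa\max_{y\in M}|\Delta(y)|\tag{7}
$$

*for all $\Delta=p-q$ with $p$ being $2\tau$-sparse in $A$ and $q$ being $2\tau$-sparse in $B$.*

*Proof.* A *type* is a set $S$ of modes together with powers of two $t_a\le2^\lambda$, $a\in S$, satisfying $\prod_{a\in S}t_a\le2^{2d+3}\Gamma/\tau$. There are at most $(\lambda+2)^d$ types.

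For each type, draw the following independent samples, of the sizes required in (3) for $\eta^{-1}=4(d+1)(\lambda+2)^d$:

- a sample $T_a$ for the matrix $U_a$ and sparsity $t_a$, for each $a\in S$;
- a sample $Y$ for the matrix $\bigotimes_{a\notin S}V_a$ and sparsity $2\tau$. An empty product is the $1\times1$ identity.

The set $\prod_{a\in S}T_a\times Y$ contains a given pixel with probability at most $C\Gamma(\log n)^{3d+3}/n$. Let $M$ be the union of these sets over all types. Its marginals are at most $L/n$. With probability at least $3/4$, all the samples satisfy (3), and we assume that they do.

Normalize $\|\Delta\|_2=1$. Put $\theta_i=(8n^2)^{-i-1}$, and let $\Omega_i$ index the coefficients of $\Delta$ in $A$ whose magnitude is at least $\theta_i$. Then $\Omega_0\ne\emptyset$. Apply Lemma 1 with $\sigma=2\tau$ and with $I$ the support of $p$ in $A$. By property 3, the assigned modes and the widths $w(\Omega_{\ell+1}[\pi_r])$, rounded up to powers of two, form a type. We use the product set of this type.

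Let $X$ be the part of $\Delta$ with coefficients in $\Omega_{\ell+1}$, and put

$$
E=\sqrt n\,\theta_{\ell+1},\qquad \gamma=\max_{y\in M}|\Delta(y)|.
$$

Then $\|\Delta-X\|_2\le E$, so $|X|\le\gamma+E$ on the product set.

Contract $X$ along $\pi_1,\dots,\pi_j$. When mode $a$ is contracted, its fibers are $t_a$-sparse in $U_a$. By (3), the maximum over the remaining product set grows by a factor of at most $\sqrt{2b}$. Hence the final contraction $X_j$ is bounded by $(2b)^{j/2}(\gamma+E)$ on $Y$.

The corresponding contraction $\Delta_j$ satisfies $\|\Delta_j-X_j\|_2\le E$. As in Theorem 1, it is $2\tau$-sparse in the remaining factors of $B$. Property 1 and (3) now give

$$
\theta_\ell\le\|\Delta_j\|_2\le\sqrt{2b^{d-j}}\,(2b)^{j/2}(\gamma+2E)\le2n(\gamma+2E),
$$

where we used $2^d\le n$. Since $4nE\le\theta_\ell/2$, we obtain $\gamma\ge\theta_\ell/(4n)\ge1/\kappa$. ∎

The next lemma does not use separability. It depends on $\kappa$ only through $\log\kappa$, so the weak stability in (7) is enough.

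**Lemma 3.** *Let $\mathcal D\subset\mathbb R^n$ be closed under scalar multiplication, and let $\kappa\ge2$. Call a mask $M$ good if $\|v\|_\infty\le\kappa\max_{M}|v|$ for all $v\in\mathcal D-\mathcal D$. Suppose that some random mask is good with probability at least $3/4$ and contains each pixel with probability at most $L/n$. If*

$$
m\ge CL\big(\log n\log\kappa+\log(1/\delta)\big),
$$

*then with probability at least $1-\delta$, no nonzero $v\in\mathcal D$ vanishes on $m$ independent uniform pixels.*

*Proof.* Fix a set $S$ of pixels. By Markov's inequality, with probability at least $1/2$ the random mask is good and satisfies $|M\cap S|\le4L|S|/n$. There are $2^n$ sets $S$. Drawing $n+1$ independent copies therefore shows that some fixed list of $n+1$ masks contains such a mask for every $S$.

Let $v\in\mathcal D$ with $\|v\|_\infty=1$. Put $\rho_i=(2\kappa)^{-i-1}$ and $S_i=\{y:|v(y)|>\rho_i\}$. These sets are nonempty and increasing, so $|S_{i+1}|\le2|S_i|$ for some $0\le i<\log_2n$. Choose a good mask $M$ from the list with

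$$
|M\cap S_{i+1}|\le z:=8L|S_i|/n .
$$

Since $\max_M|v|\ge1/\kappa>\rho_{i+1}$, the intersection is nonempty and $z\ge1$.

Give $v$ a *label* consisting of $i$, the size $|S_i|$, the position of $M$ in the list, and the pairs $(y,\lfloor v(y)/\rho_{i+1}\rfloor)$ for $y\in M\cap S_{i+1}$. For a given size $|S_i|$, there are at most $\exp(Cz\log n\log\kappa)$ labels.

Two vectors with the same label differ by at most $2\rho_{i+1}$ on $M$. Since $M$ is good, they differ by at most $\rho_i$ everywhere. Fix one representative of each label. Every vector with that label is then nonzero throughout the set $S_i$ of the representative.

The draws miss this set with probability at most $e^{-m|S_i|/n}=e^{-mz/(8L)}$. For the stated $m$, the sum over labels of a given size is at most $(\delta/n)^z\le\delta/n$. Summing over the $n$ possible sizes proves the lemma. ∎

**Theorem 3.** *Let $\Psi$ be any ensemble of $K$ dictionaries that are $\mu$-separable. If*

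$$
m\ge C\,\Gamma\,(\log n)^{5d+5}\log(2K/\delta),\tag{8}
$$

*then with probability at least $1-\delta$ the spike ensemble is $\tau$-rank preserving of $\Psi$.*

*Proof.* Fix $A,B\in\Psi$, and let $\mathcal D$ be the set of differences of patches that are $\tau$-sparse in $A$ and in $B$. It suffices to show that, except with probability $\delta/K^2$, no nonzero member of $\mathcal D$ vanishes on the draws.

If $d=2k$, apply (3) to the dictionary (6) with $s=2\Gamma$. If $d>2k$, every member of $\mathcal D-\mathcal D$ is covered by Lemma 2. Lemma 3 then applies with $L=C\Gamma\log^{4d+3}n$ and $\log\kappa\le C\log^{d+1}n$. ∎

Counting vectors by support size before taking a union bound follows Karger's treatment of random cuts [10]. Describing a vector by a few sampled values is a form of sample compression [11].

Low-rank completion gives the closest results that need no relation between the dictionaries. For $d=2$, it recovers one fixed patch from $\tau b$ pixels, up to logarithms [12]. For $d\ge3$, about $b\log b$ entries determine a generic tensor of constant rank [13]. Theorem 3 covers all sparse patches at once, assumes no genericity, and tracks the dependence on $\tau$. We show next that this dependence is the true one.

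## 4. EXTREMAL ENSEMBLES

The cubic term in (1) comes from an identity. Omit the tensor signs and put $v=u+\varepsilon e$. Then

$$
\big[2uuu+\varepsilon(euu+ueu+uue)\big]-\big[2vvv-\varepsilon(evv+vev+vve)\big]=\varepsilon^3\,eee.\tag{9}
$$

Suppose $u$ is an atom of one basis, $v$ is a multiple of an atom of another, and $e$ has small support. Each term on the left pays to represent $e$ only once, yet the difference is localized in three modes. This is the Padé approximation $\exp z\approx(2+z)/(2-z)$ in tensor form. Similar cancellations are familiar from border rank [14]. Higher Padé approximants give the whole of (1).

**Theorem 4.** *Let $b\ge8$ be a power of two and let $\mu>1$. There are $\mu$-separable dictionaries $A,B$ and a partition of the pixels into $N\ge16^{-d}\Gamma$ cells of equal size, with the following property. The indicator of each cell equals $p-q$, where $p$ is $\tau$-sparse in $A$ and $q$ is $\tau$-sparse in $B$.*

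*Proof.* Let $H$ be the normalized Walsh–Hadamard matrix of order $b$, and let $t\le b/2$ be a power of two. Take a subgroup of index $t$ in $\mathbb F_2^{\log_2b}$. The indicators $e_1,\dots,e_t$ of its cosets lie in the span of $t$ columns of $H$. Choose $t$ other columns $u_1,\dots,u_t$. The planes $\operatorname{span}(u_i,e_i)$ are mutually orthogonal.

Let $O$ rotate each plane by the same small nonzero angle and fix their orthogonal complement. For a small enough angle, $H'=OH$ is $\mu$-flat. Its column $Ou_i$ is a multiple of $u_i+\varepsilon e_i$ with $\varepsilon\ne0$. Each plane is invariant under $O$, so $e_i$ is $(t+1)$-sparse in both $H$ and $H'$.

For an integer $j\ge0$ with $2j+1\le d$, set

$$
A=H^{\otimes d},\qquad B=(H')^{\otimes(2j+1)}\otimes H^{\otimes(d-2j-1)}.
$$

There are real polynomials $P,Q$ of degree at most $j$ such that

$$
P(z)-Q(z)\exp z=\frac{z^{2j+1}}{(2j+1)!}+O(z^{2j+2}).\tag{10}
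$$

Indeed, the functions of this form are exactly the solutions of $\partial^{j+1}(\partial-1)^{j+1}f=0$, so their first $2j+2$ Taylor coefficients can be prescribed.

Substitute $z=x_1+\dots+x_{2j+1}$, where the $x_a$ commute and $x_a^2=0$. Then $\exp z=\prod_a(1+x_a)$, $z^{2j+1}=(2j+1)!\prod_ax_a$ and $z^{2j+2}=0$. For suitable coefficients $c_S,c'_S$, equation (10) becomes

$$
\sum_{|S|\le j}c_S\prod_{a\in S}x_a-\sum_{|S|\le j}c'_S\prod_{a\in S}x_a\prod_{a\notin S}(1+x_a)=\prod_{a=1}^{2j+1}x_a.\tag{11}
$$

This is an identity in the tensor product of the spaces $\operatorname{span}(1,x_a)$. Choose indices $i_a\in[t]$, and in mode $a$ apply the linear map $1\mapsto u_{i_a}$, $x_a\mapsto\varepsilon e_{i_a}$.

Each sum in (11) has $4^j$ terms. Each term becomes $(t+1)^j$-sparse, in the factors of $A$ for the first sum and in those of $B$ for the second. Both sums are therefore $(8t)^j$-sparse. The right side becomes a nonzero multiple of the indicator of a product of cosets.

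In the remaining modes, multiply by the constant vector. If $2j+2\le d$, we may instead use a coset indicator of index $t'\le b$ in mode $2j+2$, at a cost of $t'$ atoms. Otherwise put $t'=1$. After rescaling, we obtain

$$
N=t^{2j+1}t'\ \text{ cells, at sparsity at most }\ (8t)^jt'.
$$

Two choices of parameters keep the sparsity at most $\tau$.

- Take $j=k-1$, $t=b/8$, and $t'$ the largest power of two not exceeding $\tau/b^{k-1}$. This uses $2k\le d$ modes and gives $N\ge8^{-d}\tau b^k$.
- If $d>2k$ and $\tau\ge8^k$, take $j=k$, $t'=1$, and $t$ the largest power of two not exceeding $\tau^{1/k}/8$. This gives $N\ge16^{-d}\tau^{2+1/k}$.

If $d>2k$ and $\tau<8^k$, then $16^{-d}\tau^{2+1/k}<1$ and the first choice suffices. In every case the better available choice gives $N\ge16^{-d}\Gamma$. ∎

For this pair of dictionaries, each cell has density $1/N$, so Theorem 1 is sharp up to a constant. The spike ensemble meets a given cell with probability at most $m/N$, so Theorem 2 is sharp up to a constant for fixed $K\ge2$ and $\delta$. A $\tau$-rank preserving mask must meet every cell. Hence even a mask designed for this ensemble needs $16^{-d}\Gamma$ pixels, and Theorem 3 is sharp up to its logarithmic factors.

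The table evaluates (1) in three cases.

| Signal | $\tau\le\sqrt b$ | $\sqrt b\le\tau\le b$ | $b\le\tau\le b^2$ |
|---|---|---|---|
| Image, $d=2$ | $\tau b$ | $\tau b$ | saturated at $n$ |
| Volume, $d=3$ | $\tau b$ | $\tau^3$ | saturated at $n$ |
| Light field, $d=4$ | $\tau b$ | $\tau^3$ | $\tau b^2$ |

Images and volumes saturate at the same sparsity, although a volume has $b$ times as many pixels. Taking $e$ to be a single spike in (9) shows why: two volumes with at most $3b$ atoms each can differ in exactly one of their $b^3$ pixels.

## 5. CONCLUSIONS

For orthonormal dictionaries that are incoherent with the pixels, separability can replace every assumption on their relative position. About $\Gamma$ random pixels, up to logarithms, determine all sparse patches. For side lengths that are powers of two, two dictionaries can already require that many. The order of the patches is fixed throughout, and the constants and logarithmic powers are too large to give useful numbers for small patches. The results concern exact, noiseless uniqueness. Sharp bounds under noise and for overcomplete factors remain open.
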